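# The Price of Being Certain: Mixing Crowds and Experts in Deterministic Max-Finding

Claude

*Autonomous unpublished manuscript*

*Mixed with the better sort, they benefit their cities.* [Aristotle on the many, *Politics* III]

## ABSTRACT

The max-finding algorithm of Anagnostopoulos et al. (SIGMOD 2015) lets cheap naïve workers filter the input and reserves the experts for the survivors. We ask what it costs to discard an element when experts may take part in the filtering. We answer this for deterministic algorithms in the threshold model without residual errors. The answer covers any number of worker classes, including a continuum, and any known bound on the number of elements near the maximum. With these parameters fixed and the input size growing, the optimal cost per element is between 1/8 and 10 times an explicit quantity: the best geometric mean, with weights 1/2, 1/4, 1/8, …, of the prices along a sequence of classes. The lower bound rests on a new adversary whose constant does not depend on the number of classes.

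With two classes, mixing can save a factor polynomial in the number of near-maximal elements, provided that this number is bounded slightly beyond the naïve threshold. With a continuum of classes, where threshold δ has a nonincreasing price c(δ), and no assumption on the input, the maximum can be approximated to a fixed accuracy at linear cost if and only if ∫₀¹ log log(2c(δ)) dδ is finite.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Sorting and searching

**Keywords:** Crowdsourcing; imprecise comparisons; levels of expertise; lower bounds

## 1. INTRODUCTION

In the *threshold model*, a worker compares two elements correctly if their values differ by more than her threshold, and answers arbitrarily otherwise [2]. Repeating a question does not help, so precision has to be bought from better workers. Anagnostopoulos, Becchetti, Fazzone, Mele, and Riondato [3] studied this model with naïve workers, who cost $c_n$ per comparison, and experts, who cost $c_e\gg c_n$. They assume that at most $u$ of the $n$ elements lie within the naïve threshold of the maximum. Their algorithm spends $O(nuc_n)$ to obtain $O(u)$ candidates, which it passes to the experts. They also prove that naïve workers alone cannot filter more cheaply.

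There is another way to divide the work. Suppose that we want the best of a large number of translations. Naïve workers can arrange them in bundles of size $d$, each with a *head* that has beaten the other members, for $O(dc_n)$ per translation. The experts then see only the heads. If they establish that a head is far from the best, its whole bundle can be discarded. Each expert verdict is now shared by $d$ translations, and balancing $dc_n$ against $c_e/d$ suggests a price of $\sqrt{c_nc_e}$.

Experts are imprecise too, so their verdicts need a safety margin. Bundles can themselves be bundled, and a platform may offer many levels of expertise. This leads to our question: *if workers of all classes can be combined in any manner, what is the least that one must pay to discard an element with certainty?*

### 1.1 Contributions and Roadmap

Let $c(\delta)$ be the price of a comparison with threshold $\delta$. Suppose we know that, for each $w$, at most $U(w)$ elements lie within $w$ of the maximum. Writing $c_j=c(\delta_j)$, define

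$$P=\inf_{k\ge1,\ \delta_1,\dots,\delta_k}\ c_1^{1/2}\,c_2^{1/4}\cdots c_{k-1}^{1/2^{k-1}}\,\bigl(c_k\,U(\delta_1+\dots+\delta_k)\bigr)^{1/2^{k-1}}. \tag{1}$$

The following results concern deterministic algorithms and workers without residual errors.

- We show that $P$ is the cost per element of filtering, within the factors $1/8$ and $10$, when $c$ and $U$ are fixed and $n\to\infty$. The same holds for finding an element within $\varepsilon$ of the maximum, if some class has threshold at most $\varepsilon/2$. There $P$ is replaced by $\min\{P,Q(\varepsilon)\}$, where $Q$ is an infinite version of (1) (Sections 3 and 4).
- The lower bound allows arbitrary interleaving of the classes. It uses an adversary that keeps a function, rather than a counter, for each element (Section 4.3).
- For two classes with positive thresholds and large $n$, mixing saves at most a constant factor in filtering under the assumption of [3]. If the bound $u$ holds two expert thresholds further out, mixing can save a factor of order $u^{1/4}$. The exponent tends to $1/2$ as the margin, measured in expert thresholds, grows (Section 5.1).
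- For a continuum of classes with nonincreasing prices and no assumption on the input, we characterize the price lists that allow linear cost. For prices $\delta^{-\alpha}$, the best choice of a fixed number $m$ of classes costs $\Theta(n(\log^{(2m)}n)^\alpha)$, so each new class applies two more logarithms to the overhead (Section 5.2).

## 2. RELATED WORK

Ajtai et al. [2] introduced the threshold model with one class. For error $k\delta$ they proved that deterministic max-finding needs $\Omega(n^{1+1/(2^k-1)})$ comparisons and that $O(n^{1+1/(3\cdot2^{k-2}-1)})$ suffice. We take from them the recursion on small dominating sets, which produces the powers of two, and the translation of transcripts into graph distances. Their adversary, like that of Shen et al. [11], favors the element with fewer wins. Ours has to weigh comparisons of very different prices against one another.

The case $k=2$ is the problem of finding a king in a tournament. Bundles of equal size appear in that context in Biswas et al. [5]. Ismaili Alaoui et al. [8] find a vertex that reaches all but any fixed fraction of the others in two steps with $O(n^{4/3})$ queries, even when the steps use two different tournaments. These works have neither prices nor a bound on the number of near-maximal elements.

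The closest work is [3]. It introduced priced classes and the parameter $u$, and proposed many classes and a continuum of classes as extensions. Its lower bounds treat each of its two phases separately, with one class per phase. Its first phase corresponds to the term $k=1$ of (1). Related filters, which remove an element after a fixed number of losses, were given by Beretta et al. [4] for tournament champions and by Dang and Huang [7] for corrupted elements.

Vitercik et al. [12] minimize the number of exact expert verifications needed to sort once the crowd has compared all pairs. In the priced-information model of Charikar et al. [6], answers are exact and the price depends on the elements queried. In certified multi-fidelity optimization [10], the price depends on the accuracy, but queries return values. Finally, randomized algorithms that may fail can approximate the maximum with $O(n)$ comparisons of one class [1, 2]. Our lower bounds do not apply to them.

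## 3. MODELING LEVELS OF EXPERTISE

The input is a set $L$ of $n$ elements with unknown real values $v(x)$, and $M$ denotes an element of maximum value. Logarithms are in base 2 unless indicated.

### 3.1 Workers and Costs

A *$\delta$-comparison* of two distinct elements names a winner $x$ and a loser $y$. The only guarantee is that $v(x)\ge v(y)-\delta$. Subject to this, answers may be chosen adaptively by an adversary.

A *price list* is a lower semicontinuous function $c:[0,\infty)\to[1,\infty]$. The threshold $\delta$ is *available* if $c(\delta)<\infty$, and each $\delta$-comparison then costs $c(\delta)$. Semicontinuity is automatic if only finitely many thresholds are available.

A *profile* is a nondecreasing function $U:[0,\infty)\to\{1,2,\dots\}\cup\{\infty\}$ with $\sup U=\infty$. An input is *legal* if, for every $w$, at most $U(w)$ elements, including $M$, have value at least $v(M)-w$. The assumption of [3] is that $U$ equals $u$ up to the naïve threshold and is infinite beyond it. The profile $U\equiv\infty$ assumes nothing.

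Algorithms know $c$ and $U$, and must be correct on every legal input. Their cost is the worst case over legal inputs and valid answers.

### 3.2 Schedules and Their Prices

A *schedule* is a sequence $\sigma=(\delta_1,\dots,\delta_k)$ of available thresholds. Its *width* is $|\sigma|=\sum_j\delta_j$, and we write $c_j=c(\delta_j)$. For $T>0$ let

$$F_\sigma(T)=c_1^{1/2}c_2^{1/4}\cdots c_k^{1/2^k}\,T^{1/2^k}.$$

Thus $F_\emptyset(T)=T$ and $F_{(\delta,\sigma)}(T)=\sqrt{c(\delta)F_\sigma(T)}$. The *price* of a nonempty schedule is

$$p(\sigma)=F_{(\delta_1,\dots,\delta_{k-1})}\bigl(c_k\,U(|\sigma|)\bigr),$$

so that $P=\inf_\sigma p(\sigma)$. For infinite sequences we set

$$Q(\varepsilon)=\inf\Bigl\{\prod_{j\ge1}c(\delta_j)^{1/2^j}\ :\ \sum_{j\ge1}\delta_j\le\varepsilon\Bigr\}.$$

Both $P$ and $Q(\varepsilon)$ may be infinite. In particular, $Q(\varepsilon)=\infty$ if there are finitely many classes and all have positive thresholds.

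## 4. FINDING THE MAXIMUM ELEMENT

We study two problems. In both, any class may be used at any time.

**PROBLEM 1.** *Return a small set $S\subseteq L$ that contains every element of maximum value.*

**PROBLEM 2.** *Given $\varepsilon>0$, return an element $x^*$ with $v(x^*)\ge v(M)-\varepsilon$.*

Let $C(n)$ be the infimum of the costs of deterministic algorithms for Problem 2. We use one external result: the deterministic algorithm 2-MaxFind makes $O(s^{3/2})$ $\delta$-comparisons on $s$ elements and returns one within $2\delta$ of their maximum [2, Lemma 3.3].

### 4.1 An Algorithm That Mixes Classes

#### 4.1.1 Forming bundles

A *bundle* is a set of elements with a distinguished *head*. Algorithm 1 merges bundles $d$ at a time.

> **Algorithm 1: Merge bundles**
>
> **Input:** Disjoint bundles, a threshold $\delta$, an integer $d\ge1$.
>
> Start with an empty pool. For each input bundle:
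> 1. Compare its head with every head in the pool, using threshold $\delta$, and add the bundle to the pool.
> 2. While some head $x$ in the pool has beaten at least $d-1$ other heads in the pool, merge its bundle with exactly $d-1$ of theirs. Remove the merged bundle from the pool and output it with head $x$.

A *cascade* with parameters $(\delta_1,d_1),\dots,(\delta_r,d_r)$ starts from singletons and applies Algorithm 1 $r$ times, each time to the output of the previous application. The bundles in the last output are *full*; if $r=0$, these are the singletons. Put

$$D_j=d_1\cdots d_j,\qquad D=D_r,\qquad \beta=\sum_{j=1}^r\frac{2(d_j-1)c_j}{D_{j-1}}.$$

**LEMMA 1.** *A cascade on $m$ elements costs at most $\beta m$. Each full bundle has $D$ elements, and at most $2(D-1)$ elements remain in the pools. In every bundle, full or not, the head $h$ and each member $y$ satisfy $v(h)\ge v(y)-\sum_j\delta_j$.*

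PROOF. Consider the pool between two insertions. If $d=1$, it is empty. Otherwise all its heads have met, and each has beaten at most $d-2$ of the others, so there are at most $2d-3$ of them. In both cases the pool holds at most $2(d-1)$ bundles.

Application $j$ receives at most $m/D_{j-1}$ bundles, each of size $D_{j-1}$. This gives the cost. It also shows that the pools retain at most $\sum_j2(d_j-1)D_{j-1}=2(D-1)$ elements. The last claim follows by induction, since a new head has beaten the heads that it replaces. □

The next lemma chooses the sizes when each full bundle will later cost $\lambda$ to process.

**LEMMA 2.** *For every schedule $\sigma$ and every $\lambda>0$ there are $d_j\in\{1,2,4,\dots\}$ such that $\beta+\lambda/D\le9F_\sigma(\lambda)$.*

PROOF. We use induction on the length, the empty schedule being trivial. Write $\sigma=(\delta_1,\sigma')$ and $x=\sqrt{F_{\sigma'}(\lambda)/c_1}$, so that $F_\sigma(\lambda)=c_1x$. Choose the sizes for $\sigma'$ inductively. It then suffices to find $d$ with

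$$2(d-1)+9x^2/d\le9x .$$

If $x\le1$, take $d=1$. Otherwise take a power of two in $[3x/2,3x]$. Then $(2d-3x)(d-3x)\le0$, which is equivalent to $2d+9x^2/d\le9x$. □

#### 4.1.2 Discarding bundles

Algorithm 2 uses all but the last threshold of a schedule to form bundles. It uses the last one to discard them.

> **Algorithm 2: Filter along a schedule**
>
> **Input:** $L$ and $\sigma=(\delta_1,\dots,\delta_k)$ with $u=U(|\sigma|)<\infty$.
>
> 1. Set $S\leftarrow L$. Choose $d_1,\dots,d_{k-1}$ by Lemma 2 for $(\delta_1,\dots,\delta_{k-1})$ and $\lambda=uc_k$. Throughout, $D$ is the product of the current $d_j$.
> 2. While $D>1$ and $(2u+1)D>|S|/10$, halve the last $d_j$ that exceeds 1.
> 3. Run the cascade on the elements of $S$.
> 4. Let the heads of the full bundles play an all-play-all tournament with threshold $\delta_k$, one comparison at a time. At its $u$-th loss, a head withdraws and its bundle is deleted from $S$.
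> 5. If $D=1$, return $S$. Otherwise go to step 2.

### 4.2 Analysis of the Algorithm

**LEMMA 3.** *Algorithm 2 never deletes a maximum element.*

PROOF. Suppose that a maximum element $M$ is deleted with a bundle whose head is $h$. Then $h$ has lost to $u$ distinct elements outside the bundle. By Lemma 1, each of them has value at least $v(h)-\delta_k\ge v(M)-|\sigma|$. Together with $M$, this makes $u+1$ elements within $|\sigma|$ of the maximum, so the input is not legal. □

A long cascade solves Problem 2 without using the profile.

**LEMMA 4.** *Let a schedule $\sigma$ of length $k$ and an available threshold $\delta$, both depending on $n$, satisfy $|\sigma|+2\delta\le\varepsilon$. If $k$, $F_\sigma(n)$, and $c(\delta)$ are all $n^{o(1)}$, then Problem 2 can be solved with these thresholds at cost $9nF_\sigma(n)+o(n)$.*

PROOF. Run the cascade of Lemma 2 with $\lambda=n$. It costs at most $9nF_\sigma(n)$ and produces at most $n/D\le9F_\sigma(n)$ full bundles. The heads in any one pool have all met, and every comparison costs at least 1. Hence each pool has at most $n^{1/2+o(1)}$ heads.

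Apply 2-MaxFind with threshold $\delta$ to the heads of all bundles, full or not. This costs at most $n^{3/4+o(1)}$. By Lemma 1, one of these heads is within $|\sigma|$ of $M$, so the output is within $\varepsilon$ of $M$. □

**THEOREM 1.** *Fix a price list and a profile.*

*(a) For every nonempty schedule $\sigma$ with $u=U(|\sigma|)<\infty$ and every $n$, Algorithm 2 solves Problem 1 with $|S|\le2u-1$ at cost at most*

$$10\,n\,p(\sigma)+60\,u^2c_k(1+\log_{10}n).$$

*(b) If some threshold at most $\varepsilon/2$ is available, then $\limsup_n C(n)/n\le10\min\{P,Q(\varepsilon)\}$.*

PROOF. (a) Correctness is Lemma 3. Consider a pass through steps 2–5 that starts with $m$ elements. The heads that survive step 4 have all met, and each has at most $u-1$ losses. So there are at most $2u-1$ of them, and the pass leaves at most $(2u-1)D+2(D-1)$ elements. This is $2u-1$ if $D=1$, and less than $m/10$ otherwise. Hence there are at most $1+\log_{10}n$ passes, and their values of $m$ sum to at most $10n/9$.

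No head loses more than $u$ times, so step 4 costs at most $uc_km/D$. If no size has been halved yet, the pass costs at most $9p(\sigma)m$ by Lemma 2. Otherwise, the cascade still costs at most $9p(\sigma)m$, because halving the last size above 1 does not increase $\beta$. The test that caused the latest halving gives $m/D<20(2u+1)\le60u$, so step 4 costs at most $60u^2c_k$. Summing over the passes proves (a).

(b) Running 2-MaxFind on the output of Algorithm 2 adds a cost independent of $n$. This gives the bound $10P$.

Now take a sequence with $\sum_j\delta_j\le\varepsilon$ and $q=\prod_jc_j^{1/2^j}<\infty$. Let $\sigma$ consist of its first $k=\lceil\log\log n\rceil+3$ terms, and let $\delta=\min\{\delta_{k+1},\delta_{k+2}\}$. Then $F_\sigma(n)\le2^{1/8}q$. Convergence of the product implies $\log c_j=o(2^j)$, so $c(\delta)=n^{o(1)}$. Lemma 4 applies, and $9\cdot2^{1/8}<10$. □

### 4.3 Lower Bounds

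We record a transcript as a directed multigraph on $L$. A $\delta$-comparison in which $x$ beats $y$ is an arc $a:x\to y$ with *length* $\delta_a=\delta$ and *cost* $c_a=c(\delta)$. Let $\operatorname{dist}$ denote directed distance. Let $B$ be the total cost, and let $W_x$ be the cost of the comparisons involving $x$. Thus $\sum_xW_x=2B$.

Call $y$ *excluded* if, for some $w$, at least $U(w)$ elements $z\ne y$ satisfy $\operatorname{dist}(z,y)\le w$. Exclusion is the only valid reason to discard an element.

**LEMMA 5.** *Let $\varepsilon>0$. If $y$ is not excluded, then $y$ is a maximum element of some legal input that is consistent with the transcript. In this input, every $x$ with $\operatorname{dist}(x,y)>\varepsilon$ has $v(x)<v(y)-\varepsilon$.*

PROOF. Choose $H>\varepsilon$ with $U(H)\ge n$, and set $v(x)=-\min\{\operatorname{dist}(x,y),H\}$. The triangle inequality gives $v(x)\ge v(x')-\delta_a$ for each arc $a:x\to x'$, so all answers are valid. The profile is respected for $w<H$ because $y$ is not excluded, and for $w\ge H$ because $U(w)\ge n$. □

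We now construct the adversary. Informally, let an exclusion be worth $t$. A path leading to an element $x$ gives it a label $T$, which is the price of the schedule along that path. The number $V_x(T)$ bounds the net profit that the algorithm can then draw from $x$ and the elements below it. The label is not known while the comparisons are made, so the adversary controls all labels at once through an integral.

**LEMMA 6.** *For every $t>0$ there is an online rule for choosing winners with the following property. After any finite sequence of comparisons, there are nondecreasing functions $V_x:(0,\infty)\to[0,\infty)$ such that, for all $x$ and $T$,*

$$\int_0^\infty\frac{V_x(\tau)}{\tau^2}\,d\tau\le1,\qquad V_x(T)\le T, \tag{2}$$

$$t\,\mathbf 1[T\ge t]+\sum_{a:\,x\to y}V_y\bigl(\sqrt{c_aT}\bigr)\ \le\ V_x(T)+2W_x. \tag{3}$$

PROOF. The first inequality of (2) implies the second, because monotonicity gives $V_x(T)/T\le\int_T^\infty V_x(\tau)\tau^{-2}d\tau$. Initially we set $V_x(T)=t\,\mathbf 1[T\ge t]$, whose integral is 1.

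*The rule.* When a comparison of cost $\gamma$ is requested, assign to each of its two elements $z$ the *level*

$$\ell_z=\inf\{T:V_z(T)>2\gamma\},$$

where $\inf\emptyset=\infty$. By (2), $\ell_z\ge2\gamma$. Name the elements $x$ and $y$ so that $\ell_x\le\ell_y$, and let $x$ win. For the new arc $a$, define

$$g_a(T)=\sqrt{\gamma T}\cdot\mathbf 1\bigl[\sqrt{\gamma T}\ge\ell_x\bigr].$$

Writing $(\cdot)_+$ for the positive part, update

$$V_y\leftarrow(V_y-2\gamma)_+,\qquad V_x\leftarrow(V_x-2\gamma)_++g_a .$$

Both functions remain nonnegative and nondecreasing.

*Proof of (2).* The integral of the loser does not increase. If $\ell_x=\infty$, then $g_a=0$ and the same holds for the winner. Otherwise, the subtraction lowers the winner's integral by at least $\int_{\ell_x}^\infty2\gamma\tau^{-2}d\tau=2\gamma/\ell_x$. Adding $g_a$ raises it by

$$\int_{\ell_x^2/\gamma}^\infty\sqrt\gamma\,\tau^{-3/2}\,d\tau=2\gamma/\ell_x .$$

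So (2) is preserved.

*Zeros are permanent.* Suppose that $V_z$ vanishes on $(0,b)$. In the next comparison involving $z$, of cost $\gamma$, its level is at least $b$. If $z$ wins, the added function vanishes below $\ell_z^2/\gamma\ge\ell_z\ge b$. So $V_z$ still vanishes on $(0,b)$, whatever the outcome.

*Proof of (3).* Consider an arc $a:x\to y$, and let $\ell_x\le\ell_y$ be the levels when it was created. Just after that update, $V_y$ vanishes on $(0,\ell_y)$, and hence on $(0,\ell_x)$. The final $V_y$ therefore vanishes there too. It also satisfies $V_y(T)\le T$. Together these facts give

$$V_y\bigl(\sqrt{c_aT}\bigr)\le g_a(T)\qquad\text{for all }T.$$

Each update subtracts at most twice the cost of the comparison. So the final $V_x$ satisfies

$$V_x(T)\ge t\,\mathbf 1[T\ge t]-2W_x+\sum_{a:\,x\to y}g_a(T).$$

The last two inequalities imply (3). □

Inequality (3) telescopes along any forest in the transcript. To cover many excluded elements by one forest, we give each element a random head start, in the spirit of the shifted shortest paths of Miller et al. [9].

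**LEMMA 7.** *Let $0<t\le P$ be finite, and let all comparisons be answered by the rule of Lemma 6.*

*(a) If $N$ elements are excluded, then $B\ge tN/8$.*

*(b) Suppose that $F_\sigma(\lambda)\ge t$ for every schedule of width at most $\varepsilon$, including the empty one. If there is an element $x^*$ such that every $y$ is excluded or has $\operatorname{dist}(x^*,y)\le\varepsilon$, then $B\ge tn/8-\lambda/5$.*

PROOF. (a) Fix the transcript. For each element $z$, draw independently a number $R_z\ge1$ with $\Pr(R_z\ge r)=1/r$ for $r\ge1$. Call a simple path from $z$ *good* if it has at least one arc and its length $w$ satisfies $U(w)\le R_z$. If $z$ has a good path, let $\rho_z$ be the largest length of one. Then $U(\rho_z)\le R_z$.

Add a new vertex $o$. For every $z$ with a good path and every arc $a:z\to x$, add an arc $o\to x$ of length $\delta_a-\rho_z$. No arc enters $o$, so there are no negative cycles. Let $Y$ be the set of elements at distance at most 0 from $o$. It contains the endpoint of every good path.

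*The set $Y$ is large.* Let $y$ be excluded with parameter $w$, and put $u=U(w)$. At least $u$ other elements have a path of length at most $w$ to $y$. If one of them has $R_z\ge u$, its path is good. Thus $\Pr(y\in Y)\ge1-(1-1/u)^u>5/8$, and

$$\mathbf E|Y|\ge 5N/8. \tag{4}$$

*A labeled forest.* Take a shortest-path tree from $o$, and keep only the vertices of $Y$. The original arcs have nonnegative lengths, so all ancestors of a vertex of $Y$, other than $o$, lie in $Y$. We obtain a forest of transcript arcs that spans $Y$. Each root $x$ is associated with an arc $a:z\to x$, and we label it $T_x=c_aR_z$. Along each forest arc $b:x'\to y$ we set $T_y=\sqrt{c_bT_{x'}}$.

For $y\in Y$, read the thresholds backwards from $y$ to its root, and then along the root's arc to $z$. This gives a schedule $\sigma=(\delta_1,\dots,\delta_k)$ with $|\sigma|\le\rho_z$. Hence $U(|\sigma|)\le R_z$, and

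$$T_y=F_{(\delta_1,\dots,\delta_{k-1})}(c_kR_z)\ge p(\sigma)\ge t .$$

*Telescoping.* Sum (3) over $x\in Y$ with $T=T_x$, and drop the terms of arcs outside the forest. The term $V_y(T_y)$ of each nonroot vertex appears on both sides and cancels. What remains is

$$t|Y|\le4B+\sum_{\text{roots }x}V_x(T_x)\le4B+\sum_{a:\,z\to x}V_x(c_aR_z),$$

where the last sum is over all arcs of the transcript. The functions $V_x$ do not depend on the random draws, so (2) gives

$$\mathbf E\,V_x(c_aR_z)=\int_1^\infty\frac{V_x(c_ar)}{r^2}\,dr=c_a\int_{c_a}^\infty\frac{V_x(\tau)}{\tau^2}\,d\tau\le c_a .$$

Therefore $t\,\mathbf E|Y|\le5B$. With (4), this proves (a).

(b) Add one more arc $o\to x^*$, of length $-\varepsilon$. Every element now belongs to $Y$ with probability at least $5/8$. If the tree uses the new arc, give the root $x^*$ the label $\lambda$. The labels in its tree have the form $F_\sigma(\lambda)$ with $|\sigma|\le\varepsilon$, so they are at least $t$. This root contributes $V_{x^*}(\lambda)\le\lambda$ to the sum. The same calculation gives $5tn/8\le5B+\lambda$. □

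The hypothesis of part (b) is supplied by a compactness argument, which we defer to Appendix A.

**LEMMA 8.** *If $0<t<Q(\varepsilon)$, there is a $\lambda>0$ such that $F_\sigma(\lambda)\ge t$ for every schedule of width at most $\varepsilon$.*

**THEOREM 2.** *Fix a price list and a profile.*

*(a) Every deterministic algorithm that solves Problem 1 with $|S|\le s<n$ costs at least $(n-s)P/8$.*

*(b) If $0<t\le P$ and $F_\sigma(\lambda)\ge t$ whenever $|\sigma|\le\varepsilon$, then $C(n)\ge tn/8-\lambda/5$. Consequently,*

$$\liminf_n C(n)/n\ge\tfrac18\min\{P,Q(\varepsilon)\}.$$

PROOF. Take an algorithm of finite cost and a finite $t\le P$. Run the algorithm against the rule of Lemma 6 until it halts or every element is excluded.

Whenever it requests a comparison, some element is not excluded. By Lemma 5, the answers so far are valid on a legal input. So the cost incurred, including that of the requested comparison, is at most the worst-case cost of the algorithm. In particular, the run is finite.

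If every element becomes excluded, Lemma 7(a) gives $B\ge tn/8$, which suffices for both parts. Otherwise the algorithm halts, and its output must be correct on every input provided by Lemma 5.

For Problem 1, this means that every element outside $S$ is excluded. We apply Lemma 7(a) and let $t$ tend to $P$.

For Problem 2, it means that every element is excluded or within distance $\varepsilon$ from the output. We apply Lemma 7(b). By Lemma 8, every $t<\min\{P,Q(\varepsilon)\}$ admits a suitable $\lambda$ independent of $n$, which gives the limit. □

**Remark.** Part (a) also holds for randomized algorithms that never err. Use the fixed input in which $M$ has value $H>0$, where $U(H)\ge n$, and all other elements have value 0. Let $M$ win all its comparisons, and apply the rule to the rest. No arc enters $M$, so $M\notin Y$ and the proof of Lemma 7(a) is unchanged.

## 5. CONSEQUENCES FOR SPECIFIC PRICE LISTS

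### 5.1 Naïve Workers and Experts

Consider two classes, with thresholds $\delta_n>\delta_e>0$ and prices $c_n\le c_e$.

**COROLLARY 1.** *Let $w=\delta_n+j\delta_e<2\delta_n$ for an integer $j\ge0$, and let $k=\lfloor w/\delta_e\rfloor$. If $U$ equals $u$ on $[0,w]$ and is infinite beyond, then*

$$P=\min\Bigl\{u\,c_n,\ \ \sqrt{c_nc_e}\;u^{1/2^j},\ \ c_e\,u^{1/2^{k-1}}\Bigr\}.$$

PROOF. A schedule of finite price contains $\delta_n$ at most once. The schedule $(\delta_n)$ gives the first term, and the longest schedule of experts gives the third.

A schedule with $\delta_n$ and $i\ge1$ expert entries has $i\le j$. Its price is $u^{1/2^i}$ times a weighted geometric mean of $c_n$ and $c_e$. The weight of $c_n$ is at most $1/2$, with equality when $\delta_n$ comes first. This gives the middle term for $j\ge1$. For $j=0$, that term is no smaller than the first. □

The case $j=0$ is the assumption of [3]. For large $n$, the better of the two single-class filters is then optimal up to a constant among all deterministic filters, however they interleave the classes.

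A slightly stronger assumption changes this. Take $c_e=uc_n$. By Theorem 2, any single-class filter that discards half of the input costs $\Omega(nuc_n)$. For large $n$, Algorithm 2 costs only $O(nu^{1/2+1/2^j}c_n)$. With $j=2$ it already saves a factor of order $u^{1/4}$, however small $\delta_e$ is.

With exact experts ($\delta_e=0$), no margin is needed. For $w=\delta_n$, the same calculation gives $P=\min\{uc_n,\sqrt{c_nc_e}\}$.

### 5.2 A Continuum of Classes

Now assume nothing about the input, so that $P=\infty$. Finitely many classes with positive thresholds cannot achieve linear cost, because $Q(\varepsilon)=\infty$. A continuum can, even when prices grow very quickly.

**COROLLARY 2.** *Let $U\equiv\infty$, and let $c$ be nonincreasing and finite on $(0,\infty)$, with $c(0)=\lim_{\delta\downarrow0}c(\delta)$. For every $\varepsilon>0$, we have $C(n)=O(n)$ if and only if*

$$\int_0^1\log\log\bigl(2c(\delta)\bigr)\,d\delta<\infty .$$

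PROOF. By Theorems 1 and 2, the cost is linear if and only if $Q(\varepsilon)<\infty$. Let $h=\log\log(2c)$, and let $a_i$ be the measure of $\{\delta\in(0,1]:h(\delta)>i\}$. The integral is finite if and only if $\sum_ia_i$ is finite.

Suppose that $(\delta_j)$ witnesses $Q(\varepsilon)<\infty$. Then $\log c(\delta_j)=o(2^j)$, so $h(\delta_j)\le j$ for large $j$. Monotonicity gives $a_j\le\delta_j$ for these $j$, and hence $\sum_ja_j<\infty$.

Conversely, choose $m$ with $\sum_{i\ge m}a_i\le\min\{\varepsilon,1\}/4$, and set

$$\delta_j=a_{m+\lfloor j/2\rfloor}+\varepsilon2^{-j-1}.$$

Then $\sum_j\delta_j\le\varepsilon$, and monotonicity gives $h(\delta_j)\le m+j/2$. Thus $\sum_j2^{-j}\log c(\delta_j)\le2^m\sum_j2^{-j/2}<\infty$. □

For example, the prices $c(\delta)=2^{2^{\delta^{-0.99}}}$ allow linear cost, whereas $c(\delta)=2^{2^{1/\delta}}$ do not.

For polynomial prices we can also determine what each additional class is worth. We write $\log^{(i)}$ for the $i$-fold iterated logarithm. The proof is in Appendix A.

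**COROLLARY 3.** *Let $U\equiv\infty$ and $0<\varepsilon\le1$. Let the available thresholds be $(0,1]$, with $c(\delta)=\delta^{-\alpha}$ for some $\alpha>0$. Then $Q(\varepsilon)=(4/\varepsilon)^\alpha$. If only $m\ge1$ classes may be used, chosen in advance as a function of $n$, the optimal deterministic cost of Problem 2 is*

$$\Theta\bigl(n(\log^{(2m)}n)^\alpha\bigr),$$

*where $m$, $\alpha$, and $\varepsilon$ are fixed.*

## 6. CONCLUSIONS

We determined, up to absolute constants, the limiting cost per element of deterministic filtering and max-finding with arbitrary levels of expertise. It is achieved by passing bundles from class to class, and the price of the $j$-th bundling class enters only through its $2^j$-th root. This is why very expensive workers can be useful long before the final round.

Our bounds match when $n$ is large compared with the other parameters. For filtering, this means that $n/\log n$ is at least of order $u^2c_k/P$ for a near-optimal schedule. We have not determined the cost for smaller $n$, nor tested the algorithm with real workers. Residual errors and limits on the number of rounds also remain to be studied.

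## APPENDIX

## A. MISSING PROOFS

### A.1 Proof of Lemma 8

Suppose that for every positive integer $\lambda$ there is a schedule of width at most $\varepsilon$ with $F_\sigma(\lambda)<t$. Let $k_\lambda$ be its length. Prices are at least 1, so $\lambda^{1/2^{k_\lambda}}<t$, and hence $k_\lambda\to\infty$.

By a diagonal argument, pass to a subsequence along which the $j$-th entry converges to some $\delta_j\in[0,\varepsilon]$, for every $j$. For each $J$ we have $\sum_{j\le J}\delta_j\le\varepsilon$. Lower semicontinuity gives $\prod_{j\le J}c(\delta_j)^{1/2^j}\le t$. Thus $Q(\varepsilon)\le t$, a contradiction. □

### A.2 Proof of Corollary 3

*The value of $Q$.* The weighted arithmetic–geometric mean inequality gives

$$4\prod_j\delta_j^{1/2^j}=\prod_j(2^j\delta_j)^{1/2^j}\le\sum_j\delta_j\le\varepsilon,$$

with equality for $\delta_j=\varepsilon2^{-j}$. So $Q(\varepsilon)=(4/\varepsilon)^\alpha$. In the rest of the proof, $n$ is large.

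*Upper bound.* For $i=1,\dots,m$, let $r_i=\lceil\log^{(2(m+1-i))}n\rceil$, and give class $i$ the threshold $\varepsilon/((m+2)r_i)$. Let $\sigma$ consist of $r_1$ copies of class 1, then $r_2$ copies of class 2, and so on. Its width leaves room for two more copies of class $m$.

The block of class $i$ maps $T$ to $O(r_i^\alpha T^{1/2^{r_i}})$. We have $n\le2^{2^{r_m}}$ and $r_{i+1}\le2^{2^{r_i}}$. Evaluating the blocks from last to first therefore gives $F_\sigma(n)=O(r_1^\alpha)$. Now apply Lemma 4, with class $m$ for the final step.

*Lower bound.* Let $\sigma$ have length $k$, width at most 1, and at most $m$ distinct thresholds. Write $F_\sigma(n)=x^\alpha$, so that $x\ge1$. We claim that $4x\ge\log^{(2m)}n$. We may assume $x\le\log n$. Then $n^{1/2^k}\le x^\alpha$ implies $2k\ge\log\log n$.

Let $k_i$ be the length of the longest prefix with at most $i$ distinct thresholds, so that $k_m=k$. The first $k_1$ entries are equal, and each is at most $1/k_1$. Hence

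$$x\ge k_1^{\,1-2^{-k_1}}\ge k_1/2.$$

Next, $c_j^{1/2^j}\le x^\alpha$ gives $\delta_j\ge x^{-2^j}$ for every $j$. Every threshold among the first $k_{i+1}$ entries already occurs at a position no later than $k_i+1$. Since the width is at most 1, it follows that

$$k_{i+1}\le x^{2^{k_i+1}}.$$

Put $b_1=4x$ and $b_{i+1}=2^{2^{b_i}}$. We show by induction that $k_i\le b_i/2$. This holds for $i=1$. For the step, we use $x\le b_i/4$ and the inequality $2\log(b/4)\le2^{b/2}-1$, valid for $b\ge4$:

$$\log k_{i+1}\le2^{b_i/2+1}\log(b_i/4)\le2^{b_i}-1 .$$

Thus $\log\log n\le2k\le b_m$. Taking $2(m-1)$ logarithms proves the claim.

Finally, apply Theorem 2(b) to the price list of the $m$ chosen classes, with $\lambda=n$ and $t=(\frac14\log^{(2m)}n)^\alpha$. The cost is at least $tn/8-n/5=\Omega(n(\log^{(2m)}n)^\alpha)$. □
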